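# On the optimal mixing time of multiproposal random walks for arbitrary log-concave targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how fast a reversible random walk Markov chain Monte Carlo algorithm with $K$ proposals per iteration can mix on a given log-concave distribution $\pi$ on $\mathbb R^d$. The answer is an explicit affine invariant $T(\pi)$. First, every such algorithm has warm-start mixing time at least of order $T(\pi)/\log^2(2K)$, whatever its increments and selection rule. Secondly, ordinary random walk Metropolis with suitable Cauchy increments mixes in $O(T(\pi)\log^3 d)$ iterations. Hence, on every log-concave target, $K$ proposals improve on the best single proposal random walk by at most a factor $O(\log^2(2K)\log^3 d)$. No smoothness, strong convexity or condition number is involved, and the power of $\log K$ is optimal. The result also identifies a nearly optimal increment distribution for random walk Metropolis, which mixes in nearly linear time on all unconditional log-concave targets and on the Birkhoff polytope.

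## 1 Introduction

Multiproposal Markov chain Monte Carlo (MP-MCMC) algorithms draw $K$ candidates at each iteration and move to at most one of them (Liu et al., 2000; Tjelmeland, 2004; Calderhead, 2014). The target can be evaluated at all the candidates simultaneously, so these methods are a natural way to put $K$ processors to work on one chain. Their value depends on how many iterations they save over a well-tuned random walk Metropolis (RWM) algorithm on the same target.

Pozza & Zanella (2024) argued that the saving is only polylogarithmic in $K$ for log-concave targets. For spherical Gaussian increments and a smooth, strongly log-concave target with condition number $\kappa$, they bounded the multiproposal spectral gap by a multiple of $\kappa\log^2(Kd)/d$. The gap of RWM is at least of order $1/(\kappa d)$ (Andrieu et al., 2024), so the speed-up is $O(\kappa^2\log^2(Kd))$. This compares the easiest target in a class with the hardest one. It gives nothing beyond the general linear bound once $\kappa^2\ge K$, and it does not cover constrained or non-smooth targets, or other increments. To compare the algorithms on each individual target, one must know how fast the best RWM algorithm for that target is. To our knowledge, this was not known.

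In this paper we solve both problems for the whole log-concave class. Let $\tau_K(\pi)$ be the smallest warm-start mixing time of a reversible random walk scheme with $K$ proposals. We prove that
$$
\frac{T(\pi)}{128(2+\log K)^2}\le\tau_K(\pi)\le\tau_1(\pi)\le C\,T(\pi)\log^3 d ,
$$
where $C$ is universal and $T(\pi)$ is the value of a convex optimisation problem (Theorem 3). The lower bound has a short proof (Theorem 1). The main work is the upper bound (Theorem 2), because both Gaussian increments and increments with optimal squared jump distance can be too slow by a factor of order $d$. We show that a linear combination of independent Cauchy variables always suffices. Section 4 gives examples. It also shows that $\log^2K$ is the right order, and that the comparison fails without log-concavity, or with spectral gaps in place of mixing times. The Appendix contains the proofs.

## 2 Multiproposal random walks

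Throughout, $d\ge2$ unless stated otherwise, and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$.

**Assumption 1.** The target has Lebesgue density $\pi=e^{-U}$, where $U:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex. Its covariance matrix is denoted by $\Sigma$.

We use the framework of Pozza & Zanella (2024). From the state $x$, a kernel $P^{(K)}$ draws candidates $Y_1,\dots,Y_K$ and selects the next state among $x,Y_1,\dots,Y_K$ by an arbitrary randomised rule.

**Assumption 2.** The kernel $P^{(K)}$ is $\pi$-reversible and, for each $i$, the law $\nu_i$ of $Y_i-x$ does not depend on $x$.

The laws $\nu_i$ may be distinct, asymmetric, singular or heavy-tailed, and may be tuned with full knowledge of $\pi$. The dependence among the candidates is unrestricted.

**Example 1.** Assumption 2 holds for multiple-try Metropolis with independent or antithetic random walk increments and any weights (Liu et al., 2000; Craiu & Lemieux, 2007; Gagnon et al., 2023). It holds for the star-shaped proposal of Tjelmeland (2004). It also holds for prefetching (Brockwell, 2006), since $n$ steps of RWM with increments $Z_1,\dots,Z_n$ end at one of the $2^n$ points $x+\sum_{i\in S}Z_i$.

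### 2.1 Measuring the speed-up

For $\beta\ge2$ and $0<\varepsilon\le1/2$, the mixing time of a kernel $P$ from a $\beta$-warm start is
$$
\tau(P;\beta,\varepsilon)=\inf\{n:\ \|\mu_0P^n-\pi\|_{\rm TV}\le\varepsilon\ \text{ for all probability measures }\mu_0\le\beta\pi\}.
$$
We write $\tau(P)=\tau(P;4,1/8)$, and let $\tau_K(\pi)$ be the infimum of $\tau(P^{(K)})$ under Assumption 2. The speed-up offered by $K$ proposals on the target $\pi$ is $\tau_1(\pi)/\tau_K(\pi)$. Both algorithms are optimally tuned in this ratio, so it does not credit extra proposals with repairing a poor choice of increments.

For a reversible $P$, let $(X_0,X_1)$ be a stationary transition. The Dirichlet form is $\mathcal E(f)=\frac12E\{f(X_1)-f(X_0)\}^2$, and $Gap(P)=\inf_f\mathcal E(f)/\mathrm{Var}_\pi(f)$.

## 3 Optimal mixing times for log-concave targets

### 3.1 A geometric measure of complexity

The average Metropolis acceptance probability of an increment $z$, and its rate of decrease at the origin, are
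$$
g(z)=\int\min\{\pi(x),\pi(x+z)\}\,dx,\qquad \|z\|_\pi=\lim_{r\downarrow0}\frac{1-g(rz)}r .
$$
Thus $\|z\|_\pi$ is half the total variation of the distributional derivative $\partial_z\pi$. It equals $\frac12E_\pi|z^\top\nabla U|$ when $U$ is smooth. For the uniform law on a convex body $\mathcal C$ with outer normal $\mathbf n$,
$$
\|z\|_\pi=\frac1{2\,\mathrm{vol}(\mathcal C)}\int_{\partial\mathcal C}|z^\top\mathbf n|\,dS. \tag{1}
$$
In convex geometry $g$ is the normalised covariogram, and the unit ball of $\|\cdot\|_\pi$ is a multiple of the polar projection body. Bounds of the following kind are classical there; see Schmuckenschläger (1992).

**Lemma 1.** *Under Assumption 1, $\|\cdot\|_\pi$ is a norm, $1-g$ is subadditive, and*
$$
1-\|z\|_\pi\le g(z)\le e^{-\|z\|_\pi},\qquad z^\top\Sigma^{-1}z\le12\|z\|_\pi^2 .
$$

We define
$$
T(\pi)=\min\Big\{\sum_j\|z_j\|_\pi^2:\ \sum_jz_jz_j^\top\succeq\Sigma\Big\}, \tag{2}
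$$
where the minimum is over finite families of vectors. It is the least cost of assembling the target covariance from increments, when an increment $z$ costs $\|z\|_\pi^2$.

Equivalently, let $\mathcal M$ be the convex hull of the compact set $\{uu^\top:\|u\|_\pi=1\}$. Then $T(\pi)$ is the least $T$ such that $\Sigma\preceq TM$ for some $M\in\mathcal M$. The minimum is therefore attained, and by Carathéodory's theorem $d(d+1)/2+1\le d^2$ vectors suffice. The quantity $T(\pi)$ is invariant under invertible affine maps, and Lemma 1 gives $T(\pi)\ge d/12$.

### 3.2 A lower bound for every multiproposal scheme

**Theorem 1.** *Under Assumptions 1 and 2, the stationary jump $J=X_1-X_0$ satisfies $E\|J\|_\pi^2\le(2+\log K)^2$. Moreover,*
$$
\tau(P^{(K)})\ge\frac{T(\pi)}{128(2+\log K)^2},\qquad Gap(P^{(K)})\le\frac{(2+\log K)^2}{2T(\pi)} .
$$

The reason is that an increment of norm $t$ is acceptable with probability at most $e^{-t}$, so $K$ attempts only reach norm about $\log K$. In particular, $Gap(P^{(K)})\le6(2+\log K)^2/d$ for every log-concave target.

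### 3.3 A matching single proposal algorithm

Let $u_1,\dots,u_N\in\mathbb R^d$, a probability vector $p$ and a number $R$ satisfy
$$
\|u_j\|_\pi\le1,\qquad p_j\ge\frac1{2N},\qquad\Sigma\preceq R\sum_{j=1}^Np_ju_ju_j^\top. \tag{3}
$$

> **Algorithm 1.** Cauchy random walk Metropolis with step-size $\delta\in(0,1/2]$.
>
> Given the state $x$, draw independent standard Cauchy variables $\xi_1,\dots,\xi_N$.
>
> Set $Z=\delta\sum_{j=1}^Np_j\xi_ju_j$.
>
> Move to $x+Z$ with probability $\min\{1,\pi(x+Z)/\pi(x)\}$, and otherwise stay at $x$.

Each iteration uses one evaluation of the target. We write $P_\delta$ for the kernel and $\mathcal E_\delta$ for its Dirichlet form.

**Theorem 2.** *Suppose that Assumption 1 and (3) hold, and let $\ell=\log(2N/\delta)$. Every measurable $f:\mathbb R^d\to[0,1]$ satisfies*
$$
\mathrm{Var}_\pi(f)\le C\,\frac{R\ell^2}{\delta}\,\mathcal E_\delta(f)+C\delta\ell. \tag{4}
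$$
*Consequently, with $\ell_0=\log(2N\beta/\varepsilon)$ and $\delta=c(\varepsilon/\beta)^2/\ell_0$,*
$$
\tau(P_\delta;\beta,\varepsilon)\le C\,R\,\ell_0^3\,(\beta/\varepsilon)^2\log(\beta/\varepsilon). \tag{5}
$$

The Cauchy law meets two competing requirements. The first is a high acceptance rate. The $j$th term of $Z$ causes rejection with probability at most of order $\delta p_j\log\{1/(\delta p_j)\}$, so all $N$ directions can be perturbed at once at a logarithmic cost. The second is to make enough small moves to slide along a constraint. Averaging over a Cauchy increment gives half a derivative in $L^2$ along each $u_j$, and half a derivative is the threshold for controlling a function at the endpoints of an interval.

The proof combines these facts with a boundary trace inequality for convex sets (Lemma B.4). It uses the Kannan–Lovász–Simonovits (KLS) inequality, recently proved by Song & Zhang (2026), Bizeul et al. (2026) and Balasubramanian & Kasiviswanathan (2026). Using the earlier bound of Klartag (2023) instead multiplies $R$ by $\log d$ in (4) and (5).

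### 3.4 The speed-up from multiple proposals

**Theorem 3.** *For every log-concave $\pi$ on $\mathbb R^d$ and every $K\ge1$,*
$$
\frac{T(\pi)}{128(2+\log K)^2}\le\tau_K(\pi)\le\tau_1(\pi)\le C\,T(\pi)\log^3d,
$$
*and the upper bound is achieved by Algorithm 1. In particular,*
$$
\frac{\tau_1(\pi)}{\tau_K(\pi)}\le C\log^2(2K)\log^3d. \tag{6}
$$

One RWM algorithm therefore competes with all the schemes in Assumption 2, for all $K$ at once. With polynomially many proposals, the gain is polylogarithmic in $d$ on every log-concave target. The case $K=1$ characterises, up to a factor of order $\log^3d$, the best mixing time of RWM over all increment laws.

The theorem counts iterations, and does not include the cost of finding a warm start or of tuning either algorithm. It does not cover gradient-based proposals or non-reversible selection rules. We do not know whether the factor $\log^3d$ in (6) can be removed.

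**Remark 1 (Related results).** Caprio et al. (2025) compare multiple-try Metropolis with its limit as $K\to\infty$, and obtain explicit rates for Gaussian targets. Outside the multiproposal framework, Grazzi & Zanella (2025) and Pozza & Zanella (2026) obtain polynomial parallel speed-ups for smooth targets.

For discontinuous product targets, scaling limits show that RWM with conventional light-tailed increments needs order $d^2$ iterations (Neal et al., 2012), and that independent Cauchy increments can do much better (Neal & Roberts, 2011). The latter is the closest precedent for Algorithm 1.

For isotropic convex bodies, warm-start bounds of order $d^2$ are known for the ball walk and hit-and-run (Kannan et al., 1997; Zhang, 2026; Kook & Vempala, 2026). These hold uniformly over the class, whereas Theorem 3 is two-sided for each target. Kook & Vempala (2026) also bound a Dirichlet form by duality, using the Babuška–Aziz inequality.

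## 4 Examples and sharpness

### 4.1 Values of the invariant

**Example 2 (Smooth targets).** If $m\mathbb I_d\preceq\nabla^2U\preceq L\mathbb I_d$, then $4\|z\|_\pi^2\le z^\top E_\pi(\nabla^2U)z\le L|z|^2$ and $\mathrm{tr}\,\Sigma\le d/m$. Hence $T(\pi)\le Ld/(4m)$, in agreement with the known rate for Gaussian RWM.

**Example 3 (Product and unconditional targets).** Suppose that $\pi$ is a product measure, or is invariant under changes of sign of the coordinates. Then $\Sigma=\mathrm{diag}(\sigma_i^2)$. The norm $\|e_i\|_\pi$ is the maximum of the $i$th marginal density, which is at most $1/\sigma_i$. Taking $z_i=\sigma_ie_i$ gives $T(\pi)\le d$. Algorithm 1 thus mixes in $O(d\log^3d)$ iterations, for instance on every unconditional convex body.

**Example 4 (Birkhoff polytope).** Let $\pi$ be uniform on the $n\times n$ doubly stochastic matrices, with $n\ge3$ and $d=(n-1)^2$. Row and column permutations act irreducibly on the matrices with zero margins, so $\Sigma$ is a multiple of the identity on that space. Its trace is $n^2\sigma^2$, where $\sigma^2$ is the variance of an entry. The density of an entry at zero is at most $1/\sigma$, so (1) gives $\|z\|_\pi\le\sum_{i,j}|z_{ij}|/(2\sigma)$.

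The matrices $z=(e_i-e_k)(e_j-e_l)^\top$ therefore satisfy $\|z\|_\pi\le|z|/\sigma$. By irreducibility, a common rescaling of them has $\sum zz^\top=\Sigma$, viewing them as vectors. Hence $T(\pi)\le n^2$, and Algorithm 1 mixes in $O(n^2\log^3n)$ iterations.

The next example shows why Theorem 2 cannot be obtained from expected squared jump distances. It is a version of the slowly moving cutpoint in data augmentation for ordinal regression (Cowles, 1996).

**Proposition 1.** *Let $d=2n\ge4$, and let $\pi$ be uniform on $\{(x,y)\in[0,1]^n\times[0,1]^n:\max_jy_j\le\min_ix_i\}$. Then $T(\pi)\le4d$. Random-scan Metropolis-within-Gibbs with increments uniform on $[-1/4,1/4]$ has $E(JJ^\top)\succeq\Sigma/(96d)$, but its mixing time is at least $cd^2$. Algorithm 1 in the same coordinates mixes in $O(d\log^3d)$ iterations.*

By Theorem 1 and Lemma 1, no single proposal random walk has $E(JJ^\top)\succeq a\Sigma$ with $a$ of larger order than $1/d$. The coordinate algorithm is thus optimal, up to a constant, for the jump distance criterion, and yet it loses almost a factor $d$ in mixing time.

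### 4.2 Limits of the comparison

The square in (6) cannot be lowered, even at the price of further powers of $\log d$.

**Proposition 2.** *For every sufficiently large $d$ of the form $2^k-1$, there is a polytope in $\mathbb R^d$ whose uniform law satisfies*
$$
\frac{\tau_1(\pi)}{\tau_K(\pi)}\ge c\,\frac{\log^2K}{\log d}\qquad(d^{10}\le K\le e^d).
$$

The spectral gap is sensitive to corners of arbitrarily small mass, and the analogue of (6) for spectral gaps is false.

**Proposition 3.** *For every $d\ge2$ there is a polytope in $\mathbb R^d$ whose uniform law has the following property, with $K=4^d$. Some $P^{(K)}$ satisfying Assumption 2 has gap at least $1-e^{-1}$, while every $P^{(1)}$ satisfying Assumption 2 has gap at most $4K^{-1/2}$.*

Finally, log-concavity is needed.

**Example 5 (A multimodal target).** Let $\pi$ be uniform on $\bigcup_{i=1}^n[4^i,4^i+1]\subset\mathbb R$, with $n$ a multiple of four. A fixed increment joins at most one ordered pair of distinct intervals. A stationary single proposal chain therefore changes interval with probability at most $1/n$ per step. Starting from a quarter of the intervals shows that $\tau_1(\pi)\ge cn$.

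Now take the $K=n^2$ candidates $x+4^i-4^j+W$, with $W$ uniform on $[-1,1]$. From interval $j$, choose $i$ uniformly and move to candidate $(i,j)$ if it lies in the support. This kernel draws from $\pi$ with probability $1/2$ and otherwise stays put. Hence $\tau_K(\pi)\le3$, and the speed-up is at least $cK^{1/2}$.

## A Known results used in the proofs

**(F1)** A log-concave density on $\mathbb R$ with variance $\sigma^2$ has supremum between $1/(\sqrt{12}\,\sigma)$ and $1/\sigma$. The lower bound holds for any density. For the upper bound see Lovász & Vempala (2007).

**(F2)** The KLS inequality states that every log-concave probability measure $\lambda$ satisfies $\mathrm{Var}_\lambda(F)\le C\|\mathrm{Cov}(\lambda)\|_{\rm op}\int|\nabla F|^2d\lambda$ (Bizeul et al., 2026, Theorem 1.1).

**(F3)** Under Assumption 1, $\mathrm{Var}_\pi(U)\le d$ (Fradelizi et al., 2016).

For the remaining facts, let $D\subset\mathbb R^{d+1}$ be a compact convex body with smooth boundary, with points $y=(x,t)$. Let $\lambda$ be the probability measure on $D$ with density proportional to $e^{-t}$, and let $\Lambda$ be an upper bound for its Poincaré constant. We write $\|\cdot\|_2$ for the norm of $L^2(\lambda)$, and $\lambda_\partial$ for surface measure on $\partial D$ multiplied by the density of $\lambda$.

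**(F4)** Let $S_s$ be the semigroup generated by $\mathcal L=\Delta-\partial_t$ with Neumann boundary conditions. It is self-adjoint on $L^2(\lambda)$ and contracts centred functions by $e^{-s/\Lambda}$. It also has the following properties.

- (a) If $\phi$ is smooth and satisfies the boundary condition, then $\int\|\nabla^2\phi\|_{\rm HS}^2d\lambda\le\|\mathcal L\phi\|_2^2$. This is Reilly's formula on a convex domain (Kolesnikov & Milman, 2017).
- (b) For bounded $F$, $|\nabla S_sF|\le(2s)^{-1/2}\|F\|_\infty$ (Bakry et al., 2014, §4.7; Wang, 2014, Ch. 3).
- (c) For a bounded probability density $G$ with respect to $\lambda$, write $G_s=S_sG$. Then $W_2^2(G_a\lambda,G_b\lambda)\le(b-a)\int G_a\log G_a\,d\lambda$ for $a<b$. Indeed, the squared Wasserstein speed is at most the rate of entropy decrease (Otto & Villani, 2000).

**(F5)** Between two compactly supported probability densities, the optimal map for $W_2$ is the gradient of a convex function $\psi$. The change of variables formula holds almost everywhere under the source measure, with Jacobian the determinant of the Alexandrov Hessian of $\psi$. These are the theorems of Brenier and McCann (Villani, 2003, Chs. 2 and 4).

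## B Proofs and auxiliary lemmas

### B.1 Proof of Lemma 1

The quantity $1-g(z)$ is the total variation distance between $\pi$ and its translate by $z$. It is therefore even, continuous and subadditive. The function $\min\{\pi(x),\pi(x+z)\}$ is jointly log-concave, so $g$ is log-concave by Prékopa's theorem.

Thus $-\log g$ is even, convex, finite near the origin and zero there. Its one-sided directional derivative at the origin is $\|z\|_\pi$, which is consequently a seminorm bounded above by $-\log g(z)$. Subadditivity gives $1-g(z)\le k\{1-g(z/k)\}$, and the right side tends to $\|z\|_\pi$ as $k\to\infty$.

Let $X\sim\pi$, and let $\rho$ be the density of $v^\top X$. Testing the total variation distance on half-spaces orthogonal to $v$, and using (F1), gives
$$
\|z\|_\pi\ge|v^\top z|\sup\rho\ge|v^\top z|\,(12\,v^\top\Sigma v)^{-1/2}.
$$
The choice $v=\Sigma^{-1}z$ proves the last inequality of the lemma, and shows that the seminorm is a norm. ∎

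### B.2 Proof of Theorem 1

**Lemma B.1.** *Let $P$ be $\pi$-reversible with $\tau(P)<\infty$, and suppose that $f(X_0)$ has a log-concave density. Then $\mathrm{Var}_\pi(f)\le128\,\tau(P)\,E\{f(X_1)-f(X_0)\}^2$.*

*Proof.* Put $n=\tau(P)$. Let $A$ and $B$ be the sets where $f$ is below its lower quartile and above its upper quartile. Since $\pi(\cdot\mid A)\le4\pi$, the stationary chain has $\Pr(X_0\in A,X_n\in B)\ge\frac14(\frac14-\frac18)=\frac1{32}$. By (F1), the quartiles are at least half a standard deviation apart. Hence $E\{f(X_n)-f(X_0)\}^2\ge\mathrm{Var}_\pi(f)/128$. The left side is at most $nE\{f(X_1)-f(X_0)\}^2$, by the spectral theorem and the inequality $1-s^n\le n(1-s)$ on $[-1,1]$. ∎

*Proof of Theorem 1.* Away from $z=0$, the conditional law of $J$ given $X_0$ is dominated by $\sum_i\nu_i$. The pair $(X_0,X_1)$ is exchangeable, so for $t>0$,
$$
\Pr(\|J\|_\pi>t)\le2\Pr\{\|J\|_\pi>t,\ \pi(X_1)\ge\pi(X_0)\}\le2\sum_{i=1}^K\int_{\|z\|_\pi>t}g(z)\,\nu_i(dz)\le2Ke^{-t}.
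$$
It follows that
$$
E\|J\|_\pi^2\le\int_0^\infty2t\min(1,2Ke^{-t})\,dt=\{1+\log(2K)\}^2+1\le(2+\log K)^2 .
$$
Since $\mathcal M$ is compact and convex, $E(JJ^\top)=(E\|J\|_\pi^2)M$ for some $M\in\mathcal M$. Apply the definition of the gap and, when $\tau(P^{(K)})$ is finite, Lemma B.1 to all linear functions. This gives
$$
2\,Gap(P^{(K)})\,\Sigma\preceq E(JJ^\top),\qquad\Sigma\preceq128\,\tau(P^{(K)})\,E(JJ^\top).
$$
Both claims now follow from the description of $T(\pi)$ in terms of $\mathcal M$. ∎

### B.3 Three lemmas for Theorem 2

The first lemma is a reverse Poincaré inequality for the Cauchy law.

**Lemma B.2.** *Let $b:\mathbb R^N\to\mathbb R$ be bounded and measurable, let $\xi$ have independent standard Cauchy coordinates, and put $B(s)=Eb(s+\xi)$. Then*
$$
\sum_{j=1}^N\Big[\{\partial_jB(0)\}^2+\int_{\mathbb R}\{B(re_j)-B(0)\}^2\frac{dr}{r^2}\Big]\lesssim\mathrm{Var}\,b(\xi).
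$$

*Proof.* The $j$th term depends on $b$ only through $E\{b(\xi)\mid\xi_j\}$. By independence, the variances of these conditional expectations sum to at most $\mathrm{Var}\,b(\xi)$. We may therefore take $N=1$, and also $B(0)=0$.

Let $k$ be the Cauchy density. Then $\int k(s-r)^2/k(s)\,ds=1+r^2/2$, so the Cauchy–Schwarz inequality gives $B(r)^2\le(r^2/2)Eb(\xi)^2$. This bounds the derivative and the integral over $|r|\le1$. For $|r|>1$, use $B(r)^2\le\int b(s)^2k(s-r)\,ds$, together with $r^{-2}\lesssim k(r)$ and $k*k\le2k$. ∎

The second lemma is an integration by parts on an interval.

**Lemma B.3.** *Let $F,w$ be smooth on a compact interval $I=[a,b]$, and let $0<\epsilon\le1/2$. Put $H_I=\iint_{I^2}\{F(r)-F(s)\}^2(r-s)^{-2}\,dr\,ds$. Then*
$$
\Big(\int_IF'w\Big)^2\lesssim\Big\{\log(1/\epsilon)H_I+\epsilon\int_IF'^2\Big\}\Big\{\int_I(w^2+w'^2)+w(a)^2+w(b)^2\Big\}.
$$

*Proof.* Suppose first that $|I|\le2$, and fix $r_0\in I$. Let $I=I_0\supset I_1\supset\cdots$ be successive halves containing $r_0$, and let $F_k$ be the mean of $F$ on $I_k$. The difference $F_{k+1}-F_k$ is half the difference between the means on the two halves of $I_k$. By Jensen's inequality,
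$$
(F_{k+1}-F_k)^2\le\iint_{I_{k+1}\times(I_k\setminus I_{k+1})}\frac{\{F(r)-F(s)\}^2}{(r-s)^2}\,dr\,ds.
$$
These regions are disjoint, so $(F_n-F_0)^2\le nH_I$. For $n=\lceil\log_2(2/\epsilon)\rceil$ we have $|I_n|\le\epsilon$, and thus $\{F(r_0)-F_n\}^2\le\epsilon\int_IF'^2$. The squared oscillation of $F$ is therefore at most a constant times the first factor in the statement. The claim follows from
$$
\int_IF'w=\{F(b)-F(a)\}w(b)-\int_I\{F-F(a)\}w' .
$$

If $|I|>2$, divide $I$ into intervals $I'$ with lengths in $[1,2]$. On each of them $\sup_{I'}w^2\lesssim\int_{I'}(w^2+w'^2)$. Apply the first case to each $I'$ and sum by the Cauchy–Schwarz inequality. ∎

The third lemma controls the endpoint terms, with a constant that does not depend on the dimension. The use of optimal transport to prove trace inequalities follows Maggi & Villani (2005). Here the destination is the set of points from which a step along $\pm z$ stays in the body.

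**Lemma B.4.** *Let $D,\lambda,\Lambda$ be as in Appendix A. Suppose that $A=\{y:y+z\in D,\ y-z\in D\}$ has $\lambda(A)\ge1/2$. If $w$ is smooth on $D$, not identically zero, and $|w|\le W$, then*
$$
\int_{\partial D}w^2|z^\top\mathbf n|\,d\lambda_\partial\lesssim\|w\|_2^2+\Lambda^{1/2}\|\nabla w\|_2\,\|w\|_2\log\frac{eW}{\|w\|_2}.
$$

*Proof.* We first show that a probability density $G\le B$ satisfies
$$
W_2(G\lambda,\lambda)\le\Lambda^{1/2}(\log B+2). \tag{B.1}
$$
Put $s_k=\Lambda(\log B+k)$ for $k\ge0$. The entropy of $G$ is at most $\log B$. The entropy of $S_{s_k}G$ is at most its variance, which is at most $Be^{-2s_k/\Lambda}\le e^{-2k}$. Applying (F4c) on $[0,s_0],[s_0,s_1],\dots$ and summing gives (B.1).

By homogeneity take $\|w\|_2=1$, and let $G=w^2$. Let $\nabla\psi$ be the optimal map from $G\lambda$ to $\lambda(\cdot\mid A)$. The set $A$ is compact, convex and contained in $D$. We may thus take $\psi$ finite on $\mathbb R^{d+1}$ with all its subgradients in $A$.

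Write $v=\nabla\psi-\mathrm{id}$, and let $v_t$ be its last coordinate. By (F5) and the inequality $\log s\le s-1$, we have, $G\lambda$-almost everywhere,
$$
\log G+\log\lambda(A)=\log\det\nabla^2\psi-v_t\le\Delta\psi-(d+1)-v_t ,
$$
with derivatives in the sense of Alexandrov. Since $\int G\log G\,d\lambda\ge0$,
$$
-\log2\le\int G\{\Delta\psi-(d+1)-v_t\}\,d\lambda. \tag{B.2}
$$

Let $\psi_k$ be mollifications of $\psi$, and put $v_k=\nabla\psi_k-\mathrm{id}$. Each $\nabla\psi_k$ takes values in $A$. If $y\in\partial D$ and $a\in A$, convexity gives $(a\pm z-y)^\top\mathbf n(y)\le0$. Hence $v_k^\top\mathbf n\le-|z^\top\mathbf n|$ on $\partial D$, and the divergence theorem yields
$$
\int G\{\Delta\psi_k-(d+1)-v_{k,t}\}\,d\lambda\le-\int_{\partial D}G|z^\top\mathbf n|\,d\lambda_\partial-\int\nabla G^\top v_k\,d\lambda .
$$
On $D$, the fields $v_k$ are uniformly bounded and converge almost everywhere to $v$. The functions $\Delta\psi_k$ are non-negative and converge almost everywhere to the Alexandrov Laplacian. Fatou's lemma and (B.2) therefore give
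$$
\int_{\partial D}w^2|z^\top\mathbf n|\,d\lambda_\partial\le\log2+2\int|\nabla w||w||v|\,d\lambda\le\log2+2\|\nabla w\|_2\,W_2\{G\lambda,\lambda(\cdot\mid A)\}.
$$
To conclude, use the triangle inequality and (B.1), with $B=W^2$ and $B=2$. ∎

### B.4 Proof of Theorem 2

The statement is invariant under linear changes of coordinates, so we may assume that $\sum_jp_ju_ju_j^\top=\mathbb I_d$. By (3) and Lemma 1,
$$
\Sigma\preceq R\,\mathbb I_d,\qquad|u_j|^2\le\min(2N,12R),\qquad d\le R\sum_jp_ju_j^\top\Sigma^{-1}u_j\le12R. \tag{B.3}
$$
Put $c_j=\delta p_j$, so that $c_j\le1/2$ and $\log(1/c_j)\le\ell$. In proving (4) we may assume that $\delta\ell$ is below a small universal constant, since otherwise (4) follows from $\mathrm{Var}_\pi(f)\le1$.

**Step 1: a convex set on which proposals are often accepted.** We combine the exponential lifting used by Kook & Vempala (2025) with a restriction to a convex core, in the spirit of Kannan et al. (1997).

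Take $U$ lower semicontinuous, and let
$$
\Omega=\{(x,t):t\ge U(x)\},\qquad\mu(dx,dt)=e^{-t}\mathbf 1_\Omega\,dx\,dt .
$$
Under $\mu$, the point $x$ has law $\pi$, and $t-U(x)$ is an independent standard exponential variable. By (F3) and (B.3), $\mathrm{Cov}(\mu)\preceq2\,\mathrm{diag}(\Sigma,d+1)\preceq CR\,\mathbb I_{d+1}$. We identify $z\in\mathbb R^d$ with $(z,0)$. Then $\mu\{y:y+z\in\Omega\}=g(z)$.

For $y\in\Omega$, let $\rho_z(y)=\max\{r\in[0,2]:y+rz\in\Omega\}$. This function is concave in $y$, so
$$
\Omega_0=\{y\in\Omega:\ E\{2-\rho_Z(y)\}\le1/2\}
$$
is convex. By Markov's inequality, $\Pr(y+Z\in\Omega)\ge1/2$ for every $y\in\Omega_0$. Moreover $\int(2-\rho_z)\,d\mu\le2\{1-g(2z)\}$. Markov's inequality and Lemma 1 then give
$$
\mu(\Omega_0^c)\le4E\{1-g(2Z)\}\le4\sum_jE\min(1,2c_j|\xi_j|)\lesssim\sum_jc_j\log(1/c_j)\le\delta\ell .
$$

Approximating $\Omega_0$ from inside, choose a compact convex body $D\subset\Omega_0$ with smooth boundary and $\mu(D^c)\le C\delta\ell\le1/8$. Let $\lambda=\mu(\cdot\mid D)$. Since $\lambda\le2\mu$, we have $\mathrm{Cov}(\lambda)\preceq2\,\mathrm{Cov}(\mu)$. By (F2) we may take $\Lambda=CR$, with $C\ge1$.

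Translation by $z\in\mathbb R^d$ preserves $e^{-t}dx\,dt$, so $\mu\{y:y+z\notin D\}\le\|z\|_\pi+\mu(D^c)$. This is at most $1/4$ for $z=\pm u_j/8$. Lemma B.4 therefore applies with $z=u_j/8$, for every $j$.

**Step 2: smoothing.** Let $\omega$ be smooth and non-decreasing, with $\omega=0$ on $[-\infty,-1]$, $\omega=1$ on $[0,\infty)$, and $\omega'\le2$. Define
$$
\alpha(x,t)=E\,\omega\{t-U(x+Z)\},\qquad F(x,t)=\frac{E\big[f(x+Z)\,\omega\{t-U(x+Z)\}\big]}{\alpha(x,t)},
$$
$$
\Gamma(x,t)=E\big[\{f(x+Z)-f(x)\}^2\,\mathbf 1\{U(x+Z)\le t+1\}\big].
$$
On $D$ we have $\alpha\ge1/2$ and $0\le F\le1$. The $u_j$ span $\mathbb R^d$, so $Z$ has a smooth density with integrable derivatives of all orders. Hence $F$ is smooth on a neighbourhood of $D$. Integrating over $t$ first gives
$$
\int\Gamma\,d\mu=E\int\{f(x+Z)-f(x)\}^2\min\{\pi(x),e\,\pi(x+Z)\}\,dx\le2e\,\mathcal E_\delta(f). \tag{B.4}
$$

Fix $y=(x,t)\in D$. Jensen's inequality gives $\{F(y)-f(x)\}^2\le2\Gamma(y)$. Since
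$$
\partial_tF(y)=\alpha(y)^{-1}E\big[\{f(x+Z)-F(y)\}\,\omega'\{t-U(x+Z)\}\big],
$$
we also have $\{\partial_tF(y)\}^2\lesssim\Gamma(y)$.

Next, let $b(x')=\{f(x')-F(y)\}\,\omega\{t-U(x')\}$. A weighted mean minimises the weighted squared error and $\omega^2\le\omega$, so $Eb(x+Z)^2\le\Gamma(y)$. Wherever $\alpha(x',t)>0$,
$$
Eb(x'+Z)=\alpha(x',t)\{F(x',t)-F(y)\}.
$$
Apply Lemma B.2 to $s\mapsto b(x+\sum_jc_js_ju_j)$, and rescale $r$ by $c_j$ in the $j$th integral. From now on write $\partial_j=u_j^\top\nabla$. As $\alpha\ge1/2$ on $D$, we obtain
$$
\sum_jc_j^2\{\partial_jF(y)\}^2+\sum_jc_j\int_{\mathbb R}\mathbf 1_D(y+ru_j)\{F(y+ru_j)-F(y)\}^2\frac{dr}{r^2}\lesssim\Gamma(y).
$$
Let $H_j$ denote the $\lambda$-average of the integral over $r$. Averaging all these pointwise bounds and using (B.4) gives
$$
\|F-f\|_2^2+\|\partial_tF\|_2^2+\sum_jc_j^2\|\partial_jF\|_2^2+\sum_jc_jH_j\lesssim\mathcal E_\delta(f). \tag{B.5}
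$$

**Step 3: duality.** Let $V=\mathrm{Var}_\lambda(F)$. Comparing $f$ with the constant $\lambda(F)$ gives
$$
\mathrm{Var}_\pi(f)\le\mu(D^c)+2\|F-f\|_2^2+2V .
$$
By Step 1 and (B.5), inequality (4) holds if $V<\delta$. It remains to prove that $V\lesssim\Lambda\ell^2\mathcal E_\delta(f)/\delta$ when $V\ge\delta$.

Put $F_0=F-\lambda(F)$ and $\phi=\int_0^\Lambda S_sF_0\,ds$. Then $-\mathcal L\phi=F_0-S_\Lambda F_0$ with Neumann boundary conditions, and $\phi$ is smooth on $D$ by elliptic regularity. We have $\|\mathcal L\phi\|_2^2\le V$, $\|\phi\|_2^2\le\Lambda^2V$ and $|F_0|\le1$. Integration by parts and (F4) give
$$
\int\nabla F^\top\nabla\phi\,d\lambda\ge\frac V2,\qquad\|\nabla\phi\|_2^2\le\Lambda V,\qquad\int\|\nabla^2\phi\|_{\rm HS}^2\,d\lambda\le V,\qquad|\nabla\phi|^2\le2\Lambda. \tag{B.6}
$$

Let $w_j=\partial_j\phi$. The density of $\lambda$ is constant on every chord of $D$ parallel to $u_j$. Parametrise these chords as $r\mapsto y+ru_j$, apply Lemma B.3 on each with $\epsilon=c_j$, and integrate over the chords by the Cauchy–Schwarz inequality. The result is
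$$
\Big|\int\partial_jF\,w_j\,d\lambda\Big|\lesssim(A_jB_j)^{1/2}, \tag{B.7}
$$
where
$$
A_j=\ell H_j+c_j\|\partial_jF\|_2^2,\qquad B_j=\|w_j\|_2^2+\|\partial_jw_j\|_2^2+\int_{\partial D}w_j^2|u_j^\top\mathbf n|\,d\lambda_\partial .
$$
Since $p_j=c_j/\delta$, inequality (B.5) gives $\sum_jp_jA_j\lesssim\ell\,\mathcal E_\delta(f)/\delta$.

We claim that $\sum_jp_jB_j\lesssim\ell\Lambda V$. The identity $\sum_jp_ju_ju_j^\top=\mathbb I_d$, together with (B.3) and (B.6), gives
$$
\sum_jp_j\|w_j\|_2^2\le\Lambda V,\qquad\sum_jp_j\|\nabla w_j\|_2^2\le V,\qquad\sum_jp_j\|\partial_jw_j\|_2^2\le12RV .
$$
For the boundary terms, note that $|w_j|\le W:=(4N\Lambda)^{1/2}$, and put $a_0=(\Lambda V)^{1/2}\le W$. The function $a\log(eW/a)$ increases on $(0,W]$. Treating $a\le a_0$ and $a>a_0$ separately, we get
$$
a\log(eW/a)\le(a+a_0)\log(eW/a_0)\lesssim(a+a_0)\,\ell\qquad(0<a\le W),
$$
where the last step uses $V\ge\delta$. Lemma B.4 and the Cauchy–Schwarz inequality now give
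$$
\sum_jp_j\int_{\partial D}w_j^2|u_j^\top\mathbf n|\,d\lambda_\partial\lesssim\Lambda V+\ell\Lambda^{1/2}\sum_jp_j\|\nabla w_j\|_2\,(\|w_j\|_2+a_0)\lesssim\ell\Lambda V .
$$
This proves the claim.

Finally, $\nabla F^\top\nabla\phi=\sum_jp_j\,\partial_jF\,w_j+\partial_tF\,\partial_t\phi$. Combining (B.5)–(B.7),
$$
V\lesssim\{\ell\,\mathcal E_\delta(f)/\delta\}^{1/2}(\ell\Lambda V)^{1/2}+\mathcal E_\delta(f)^{1/2}(\Lambda V)^{1/2}.
$$
Thus $V\lesssim\Lambda\ell^2\mathcal E_\delta(f)/\delta$, which proves (4).

**Step 4: mixing.** The operator $P_\delta$ is positive semi-definite, by the argument of Baxendale (2005). Indeed, the density $q$ of $Z$ has a positive Fourier transform. For bounded $f$, put $f^s=f\mathbf 1\{\pi>s\}$ and drop the contribution of rejections. This gives
$$
\langle f,P_\delta f\rangle_\pi\ge\int_0^\infty\!\!\iint f^s(x)\,q(x-x')\,f^s(x')\,dx\,dx'\,ds\ge0 .
$$

Let $\mu_0\le\beta\pi$, and let $f_n=d(\mu_0P_\delta^n)/d\pi=P_\delta^nf_0$, which takes values in $[0,\beta]$. Put $V_n=\mathrm{Var}_\pi(f_n)$ and $\gamma=\delta/(CR\ell^2)\le1$. Positivity and (4), applied to $f_n/\beta$, give
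$$
V_n-V_{n+1}=\langle f_n,(I-P_\delta^2)f_n\rangle_\pi\ge\mathcal E_\delta(f_n)\ge\gamma(V_n-C\beta^2\delta\ell).
$$
Therefore $V_n\le\beta e^{-\gamma n}+C\beta^2\delta\ell$.

For $\delta=c(\varepsilon/\beta)^2/\ell_0$ we have $\ell\le3\ell_0+\log(1/c)$, so the second term is at most $\varepsilon^2$ if $c$ is small enough. The first term is at most $\varepsilon^2$ once $n\ge\gamma^{-1}\log(\beta/\varepsilon^2)$. The total variation distance is at most $V_n^{1/2}/2$, and (5) follows. ∎

### B.5 Proof of Theorem 3

The first inequality is Theorem 1. The second holds because a scheme may ignore all but one of its candidates. For the third, take a minimiser $z_1,\dots,z_N$ in (2), with non-zero vectors and $N\le d^2$. Then (3) holds with
$$
u_j=\frac{z_j}{\|z_j\|_\pi},\qquad p_j=\frac12\Big\{\frac{\|z_j\|_\pi^2}{T(\pi)}+\frac1N\Big\},\qquad R=2T(\pi).
$$
Apply (5) with $\beta=4$ and $\varepsilon=1/8$. ∎

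### B.6 Proof of Proposition 1

A draw from $\pi$ is obtained by taking $2n$ independent uniform variables, and assigning the largest $n$ to $x$ and the others to $y$, each in random order. The body has volume $n!^2/(2n)!$, and its projection along a coordinate has volume $n!(n-1)!/(2n-1)!$. By (1), $\|e_i\|_\pi=2$.

By exchangeability within the blocks, $\Sigma$ acts on the zero-sum vectors of each block as a scalar, which is at most $1/2$. Each block sum changes by at most one when one of the uniform variables changes. Its variance is thus at most $n/2$, by the Efron–Stein inequality. Hence $\Sigma\preceq\mathbb I_d$ and $T(\pi)\le4d$. Theorem 2 applies with $u_i=e_i/2$, $p_i=1/d$ and $R=4d$.

For Metropolis-within-Gibbs, Lemma 1 gives $g(re_i)\ge1/2$ for $|r|\le1/4$. Therefore $E(JJ^\top)\succeq\mathbb I_d/(96d)\succeq\Sigma/(96d)$.

Now let $f=\min_ix_i$. Its law is $\mathrm{Beta}(n+1,n)$, which is log-concave with variance $d/\{4(d+1)^2\}\ge1/(9d)$. An update increases $f$ only if it selects the smallest $x_i$, which has probability $1/d$. The increase is at most the spacing between the two smallest $x_i$, whose second moment is $2/\{(d+1)(d+2)\}$. By reversibility, $E\{f(X_1)-f(X_0)\}^2\le4/d^3$. Lemma B.1 gives $\tau\ge cd^2$. ∎

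### B.7 Proof of Proposition 2

*The polytope.* Index the coordinates by the non-zero elements $i$ of the field with $2^k$ elements. Let $\mathcal S$ consist of the sign vectors $s_i=(-1)^{\mathrm{Tr}(ai+bi^3)}$, with $a,b$ in the field. There are at most $(d+1)^2$ of them. They form a group under coordinatewise multiplication, and a uniform element has 4-wise independent uniform coordinates (Alon et al., 1986). Let $\pi$ be uniform on
$$
\mathcal C=\{x:\ |s^\top x|\le d^{1/2}\text{ for all }s\in\mathcal S\}.
$$

This body is invariant under $x\mapsto-x$, under coordinatewise multiplication by elements of $\mathcal S$, and under the permutations $i\mapsto i_0i$ with $i_0\neq0$. Hence $\Sigma=\sigma^2\mathbb I_d$, and all facets have the same area. The constraints give $\sigma\le1$.

If $G$ is standard Gaussian, a union bound gives
$$
\Pr\{(20\log d)^{-1/2}G\notin\mathcal C\}\le2(d+1)^2d^{-10}. \tag{B.8}
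$$
It follows that $\mathrm{vol}(\mathcal C)^{2/d}\ge c/\log d$. The Gaussian law maximises entropy for a given covariance, so $\sigma^2\ge c/\log d$.

*One proposal.* Every facet is at distance one from the origin, so the ratio of surface area to volume is $d$. For uniform $s\in\mathcal S$ we have $E(s^\top z)^2=|z|^2$ and $E(s^\top z)^4\le3|z|^4$. By (1) and Hölder's inequality,
$$
\|z\|_\pi=\tfrac12d^{1/2}E|s^\top z|\ge(d/12)^{1/2}|z| .
$$
Thus $T(\pi)\ge d^2\sigma^2/12$, and Theorem 1 gives $\tau_1(\pi)\ge cd^2\sigma^2$.

*Many proposals.* Put $\eta=(\log K)/(2d)$ and $\theta^2=\eta^2/(20\log d)$. We use the reversible scheme of Tjelmeland (2004). It draws $Y\sim N(x,\theta^2\mathbb I_d)$ and then $K$ independent candidates from $N(Y,\theta^2\mathbb I_d)$. The next state is uniform among $x$ and the candidates lying in $\mathcal C$.

Let $\alpha(Y)$ be the conditional probability that a candidate lies in $\mathcal C$. Given $Y$, the scheme stays at $x$ with probability
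$$
E\big[1+\mathrm{Bin}\{K,\alpha(Y)\}\big]^{-1}\le\frac1{K\alpha(Y)} .
$$
Otherwise it draws from $N(Y,\theta^2\mathbb I_d)$ conditioned on $\mathcal C$, which is a step of the proximal sampler.

At stationarity $Y$ has density $\alpha/\mathrm{vol}(\mathcal C)$, so $E[\mathbf 1\{Y\in(1+\eta)\mathcal C\}/\alpha(Y)]=(1+\eta)^d\le K^{1/2}$. By (B.8), the stationary probability of staying is therefore at most
$$
\zeta=2(d+1)^2d^{-10}+K^{-1/2}\lesssim d^{-5}.
$$
From a 4-warm start, $n$ steps of the scheme and of the proximal sampler can thus be coupled to agree with probability at least $1-4n\zeta$.

Each step of the proximal sampler divides the $\chi^2$-divergence from $\pi$ by at least $1+\theta^2/C_P$, where $C_P$ is the Poincaré constant of $\pi$ (Chen et al., 2022; Kook et al., 2024). By (F2), it reaches total variation distance $1/16$ after $n$ steps, where
$$
n\lesssim1+\frac{\sigma^2}{\theta^2}\lesssim\frac{\sigma^2d^2\log d}{\log^2K}\lesssim d^2 .
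$$
Here we used $\sigma^2\log d\ge c$ and $10\log d\le\log K\le d$. For large $d$ we have $4n\zeta\le1/16$, so $\tau_K(\pi)\le n$. Comparison with the bound on $\tau_1(\pi)$ proves the claim. ∎

### B.8 Proof of Proposition 3

Gerencsér & Harangi (2019) construct $2^{d-1}+1$ points in $\mathbb R^d$ such that every angle determined by three of them is acute. The property is stable under small perturbations, so we may assume that their convex hull $\mathcal C$ has full dimension.

Let $v\ne v'$ be two of the points. If $z\ne0$ and $v+z\in\mathcal C$, then $z$ is a non-negative combination of the vectors from $v$ to the other points, and so $z^\top(v'-v)>0$. If also $v'+z\in\mathcal C$, the opposite inequality would hold. The sets $(\mathcal C-v)\setminus\{0\}$ are therefore disjoint. For any increment law $\nu_1$, one of them has mass at most $2^{1-d}$.

The function $x\mapsto\nu_1\{(\mathcal C-x)\setminus\{0\}\}$ is upper semicontinuous, and it bounds the probability of leaving $x$. The essential infimum of that probability is thus at most $2^{1-d}$. The gap is at most twice this essential infimum (Pozza & Zanella, 2024, Lemma 1). Hence $Gap(P^{(1)})\le2^{2-d}=4K^{-1/2}$.

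Now draw $K$ independent increments uniformly from $\mathcal C-\mathcal C$, and move to the first candidate that lies in $\mathcal C$, if there is one. From any $x\in\mathcal C$, a candidate lies in $\mathcal C$ with probability $p=\mathrm{vol}(\mathcal C)/\mathrm{vol}(\mathcal C-\mathcal C)$, and it is then uniform on $\mathcal C$. Rogers & Shephard (1957) show that $p\ge4^{-d}$. The kernel is reversible, and its gap is $1-(1-p)^K\ge1-e^{-1}$. ∎
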